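\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\T}{{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{p-1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}_0}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\title{On the Best Spectral Approximation of Kernels\\ by Random Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random feature map can replace a kernel when their Gram matrices bound each other up to a constant factor. We determine the smallest possible factor, over all widths, all weight distributions and all activation functions. For a kernel of finite smoothness on a bounded domain, and up to finitely many directions, it is the largest ratio between the values of the local spectral density at two points of a common hyperplane. For an arbitrary kernel of polynomial growth on $\R^p$, and up to a polynomial trend, it is the largest gain of an angular Fourier filter. We then compare deep and shallow random networks, whose kernels can be matched exactly on normalized data. On any spherical shell, however thin, we prove a dichotomy for piecewise linear activations vanishing at zero. The conjugate kernel of a deep Leaky ReLU network has optimal factor one. For every other activation, two hidden layers already make the optimal factor exponential in the dimension.
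\end{abstract}

\section{Introduction}

Random feature maps replace a kernel by the inner product of explicit features $\sigma(w^\T x+b)$ \cite{RR}. The replacement is usually judged by \emph{spectral approximation}: the two Gram matrices should be comparable in the positive semidefinite order. This property transfers the guarantees of kernel ridge regression to the features \cite{Avron,Zhang}. The literature mostly asks how many features are needed when an exact integral representation of the kernel is available, as it is for shift-invariant kernels by Bochner's theorem. For other kernels a prior question arises. With unlimited width, and a free choice of weights and nonlinearity, how good can the approximation be?

The analysis of Liao and Couillet \cite{LC} suggests that this freedom is limited. For Gaussian mixture data and eleven activation functions, they found that the traces $\mathbf t$ and the shapes $\mathbf S$ of the class covariances always enter the spectrum through the same combination $\mathbf{t}\mathbf{t}^\T+2\mathbf{S}$, together with a noise term that the nonlinearity cannot remove. They asked what happens for other activations, for non-Gaussian weights, for combined nonlinearities and for deep random networks. Their expansion was later extended in \cite{TLC}. In another direction, Tian \cite{Tian} describes the attainable kernels as a closed conic hull, a description that does not say how far a given kernel lies from it.

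For data on a sphere, depth is well understood. Every conjugate kernel and every neural tangent kernel of a deep fully connected network is \emph{equal} to the kernel of one random layer with a suitable activation \cite{DFS,SAD}. For ReLU networks, depth does not change the rate of eigenvalue decay \cite{BB,CX}. Simon, Anand and DeWeese \cite{SAD} also tested their shallow imitation on unnormalized data, found that the agreement can be poor, and left the explanation open. Lower bounds such as \cite{ES,YS} concern the size of a network approximating a given function, and do not address the comparison of kernels at infinite width.

This article makes two contributions. On the side of approximation theory, we give exact formulas for the best spectral approximation factor, one on bounded domains and one on the whole space. The second also characterizes the function spaces of random feature models. On the side of neural networks, we use the first formula to classify piecewise linear activations. Off the sphere, a deep network admits a shallow substitute with a dimension-free factor if and only if its activation is a Leaky ReLU. To our knowledge, no spectral lower bound valid for all widths, weights and activations was previously available.

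The tools have classical sources. The concentration of the Fourier transform of a ridge function on a line is also the starting point of \cite{ES}. We use standard pseudodifferential calculus \cite{Hor,Tay}, modulated Fourier features in the spirit of Priestley's oscillatory processes \cite{Pri}, a level-crossing computation of Kac--Rice type, and Haagerup's similarity theorem \cite{Haa}.

\emph{Notations}: A kernel is a real, continuous, symmetric, positive semidefinite function $K(a,b)$. Its Gram matrix on data $x_1,\dots,x_T\in\R^p$ is $\bK$, and $p\ge2$ throughout. For a complex test function $f$ we put $K[f]=\iint K(a,b)f(a)\overline{f(b)}\,da\,db$ and $\hat f(\xi)=\int e^{-i\xi^\T a}f(a)\,da$. The symbol $\preceq$ is the order of quadratic forms.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:conclusion} discusses the scope of the results. The theorems are proved in the Supplementary Material.

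\section{Problem Statement and Preliminaries}
\label{sec:problem}

\begin{Definition}[Random feature kernel]
A kernel $\Phi$ on an open set $\cX\subset\R^p$ is a \emph{random feature kernel} if
\[
\Phi(a,b)=\E\big[\sigma(\theta^\T a)\,\sigma(\theta^\T b)\big],\qquad a,b\in\cX,
\]
for a random unit vector $\theta$ and a jointly measurable random function $\sigma:\R\to\R$. The dependence between $\theta$ and $\sigma$ is arbitrary.
\end{Definition}

Weight norms and biases are absorbed in $\sigma$. The definition thus covers every weight distribution and every combination of nonlinearities. By drawing one neuron at random, it also covers the Gram kernel of every finite hidden layer with continuous activations, trained or not.

Given a target kernel $K$, we seek a random feature kernel $\Phi$ and a small $\kappa\ge1$ with
\begin{equation}\label{eq:approx}
\bPhi\preceq\bK\preceq\kappa\,\bPhi .
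\end{equation}
The pattern found in \cite{LC} already gives an obstruction. The activation $t^2$ with Gaussian weights yields $\|a\|^2\|b\|^2+2(a^\T b)^2$. Averaged over two centered classes, this is proportional to $\tr\mathbf C_1\tr\mathbf C_2+2\tr(\mathbf C_1\mathbf C_2)$. The case $d=2$ of the next lemma shows that keeping the shapes without the traces costs a factor $(p+2)/2$.

\begin{Lemma}[Polynomial kernels]\label{lem:poly}
Let $K(a,b)=(a^\T b)^d$. The least $\kappa$ for which a random feature kernel satisfies \eqref{eq:approx} on every data set in $\R^p$ is $\binom{p/2+d-1}{\lfloor d/2\rfloor}$.
\end{Lemma}
\begin{proof}
If $\Phi\preceq K$, then $\sigma(\theta^\T a)\in L^2$ is a linear function of $a^{\otimes d}$. A homogeneous polynomial that is constant along $\theta^\perp$ is a multiple of $(\theta^\T a)^d$, so $\Phi(a,b)=\E[c^2(\theta^\T a)^d(\theta^\T b)^d]$ for a random scalar $c$. Averaging over rotations preserves \eqref{eq:approx}, so we may take $\theta$ uniform and $c$ constant. As an integral operator on $\Sph$, $\Phi$ is then a multiple of the square of $K$. The best $\kappa$ is therefore the ratio of the extreme nonzero eigenvalues of $K$. By the Funk--Hecke formula, the eigenvalue on harmonics of degree $d-2j$ is $d!\big/\big(2^jj!\prod_{i=0}^{d-j-1}(p+2i)\big)$. It increases with $j\le d/2$, and the formula follows.
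\end{proof}

This obstruction has finite rank, so it could be repaired by treating finitely many directions separately. We want to find the obstructions that survive any such repair.

\begin{Definition}[Optimal factor]\label{def:kappa}
The \emph{optimal factor} $\kappa_\cX(K)$ is the infimum of the $\kappa\ge1$ with the following property. There are a random feature kernel $\Phi$ on $\cX$ and an integer $\nu$ such that, for every $T$ and all $x_1,\dots,x_T\in\cX$, \eqref{eq:approx} holds on a subspace of $\R^T$ of codimension at most $\nu$.
\end{Definition}

A lower bound on $\kappa_\cX(K)$ applies in particular when no direction is discarded.

\begin{Assumption}[Finite smoothness]\label{ass}
The set $\cX$ is nonempty, bounded and open. The kernel $K$ defines a classical pseudodifferential operator on $\R^p$ of order $-m<-p$. Its principal symbol is $k(a,\xi/\|\xi\|)\|\xi\|^{-m}$, with $k>0$ on $\overline\cX\times\Sph$.
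\end{Assumption}

We call $k(a,\theta)$ the \emph{local spectral density} at the point $a$ in the direction $\theta$. It is smooth, and it is even in $\theta$ because $K$ is real. Mat\'ern kernels satisfy the assumption with $k$ independent of $a$.

The following criterion is standard (\cite[Chapter~7, \S2]{Tay}, \cite[\S18.2]{Hor}). Suppose that, for some $\alpha>0$,
\begin{equation}\label{eq:polar}
K(a,a+r\omega)=K_0(a,a+r\omega)+r^\alpha K_1(a,r,\omega),
\end{equation}
with $K_0$ smooth on $\R^p\times\R^p$ and $K_1$ smooth on $\R^p\times[0,\infty)\times\Sph$. Then $K$ defines a classical operator of order $-p-\alpha$. Its principal symbol is the Fourier transform, away from the origin, of $h\mapsto\|h\|^\alpha K_1(a,0,-h/\|h\|)$.

The key step of our analysis is as follows. Let $f_\theta(t)$ be the integral of $f$ over the hyperplane $\{a:\theta^\T a=t\}$. Then
\begin{equation}\label{eq:slice}
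\Phi[f]=\E\Big|\int\sigma(t)f_\theta(t)\,dt\Big|^2,\qquad \widehat{f_\theta}(s)=\hat f(s\theta).
\end{equation}
So $\Phi[f]$ is unchanged when $\hat f$ is multiplied by a phase that is constant on each line through the origin. A suitable phase slides a rapidly oscillating pattern along its wave fronts, by any prescribed distance. A random feature kernel must give the same energy to the pattern before and after the slide, whereas $K$ need not.

\section{Main Results}
\label{sec:main}

\begin{Theorem}[The optimal factor on a bounded domain]\label{thm:local}
Let Assumption~\ref{ass} hold. Then
\begin{equation}\label{eq:formula}
\kappa_\cX(K)=\max\left\{\frac{k(a,\theta)}{k(b,\theta)}:\ a,b\in\overline\cX,\ \theta\in\Sph,\ \theta^\T a=\theta^\T b\right\}.
\end{equation}
Every larger factor is achieved by modulated Fourier features $\sqrt{\mu(\theta,\theta^\T x)}\,\cos(\xi^\T x+\vartheta)$, where $\theta=\xi/\|\xi\|$ and the phase $\vartheta$ is uniform.

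Moreover, let $\pi$ be a probability density on $\cX$ that is bounded above and away from zero, and let $0<c_1\le c_2$. Suppose that, along a sequence $\varepsilon\to0$, there are random feature kernels $\Phi_\varepsilon$ with
\begin{equation}\label{eq:ridge}
c_1(K+\varepsilon I)\preceq\Phi_\varepsilon+\varepsilon I\preceq c_2(K+\varepsilon I)
\end{equation}
as operators on $L^2(\pi)$. Then $c_2/c_1\ge\kappa_\cX(K)$.
\end{Theorem}

The proof is in Section~\ref{sm:local}. Condition \eqref{eq:ridge} is the population form of the criterion used in \cite{Avron,Zhang}. It allows finite width, with the width, weights and activations all depending on the regularization $\varepsilon$.

We now turn to deep networks with activation $\varphi$, Gaussian weights and Gaussian biases of variance $\beta^2>0$. Put $\Sigma_1(a,b)=\Theta_1(a,b)=a^\T b+\beta^2$. Let $Z_\ell$ be a centered Gaussian field with covariance $\Sigma_\ell$, and define
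\begin{align*}
\Sigma_{\ell+1}(a,b)&=\E\,\varphi(Z_\ell(a))\varphi(Z_\ell(b))+\beta^2,\\
\Theta_{\ell+1}(a,b)&=\Theta_\ell(a,b)\,\E\,\varphi'(Z_\ell(a))\varphi'(Z_\ell(b))+\Sigma_{\ell+1}(a,b).
\end{align*}
With $L$ hidden layers, $\Sigma_{L+1}$ is the conjugate kernel \cite{DFS} and $\Theta_{L+1}$ is the neural tangent kernel \cite{JGH}. A \emph{Leaky ReLU} is a function $\varsigma_+\max(t,0)+\varsigma_-\max(-t,0)$, which includes the ReLU and $|t|$.

\begin{Theorem}[Deep versus shallow]\label{thm:deep}
Let $\varphi$ be continuous and piecewise linear, with at least one and finitely many kinks, and with $\varphi(0)=0$. Fix $L\ge2$, $\beta>0$ and $0\le R_0<R$, and let $\cX=\{a\in\R^p:R_0<\|a\|<R\}$.
\begin{enumerate}
\item[(i)] If $\varphi$ is a Leaky ReLU, then for every $p$,
\[
\kappa_\cX(\Sigma_{L+1})=1,\qquad 1<\kappa_\cX(\Theta_{L+1})\le1+R^2/\beta^2 .
\]
\item[(ii)] Otherwise there is $\Gamma>0$ such that, as $p\to\infty$, both $\kappa_\cX(\Sigma_{L+1})$ and $\kappa_\cX(\Theta_{L+1})$ equal
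\[
\exp\big(\Gamma p+O(\sqrt p)\big).
\]
\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{sm:deep}, where \eqref{eq:Gamma} gives $\Gamma$ in terms of a scalar recursion. Case (ii) contains the hard hyperbolic tangent, the clipped ReLU and soft thresholding. Table~\ref{tab} compares the theorem with the situation on the sphere.

\begin{table}[h]
\centering
\caption{Best factor achievable by one hidden layer, for a target network with $L\ge2$ hidden layers.}
\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Activation & Kernel & Sphere \cite{DFS,SAD} & Shell (Theorem~\ref{thm:deep})\\
\midrule
Leaky ReLU & conjugate & $1$ & $1$\\
Leaky ReLU & tangent & $1$ & in $(1,\,1+R^2/\beta^2]$\\
other piecewise linear & both & $1$ & $e^{\Gamma p+O(\sqrt p)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{Remark}[The gap is not one of smoothness]
For every activation and depth in Theorem~\ref{thm:deep}, the conjugate kernel has $m=p+3$ and the tangent kernel has $m=p+1$. A comparison of decay rates, as in \cite{BB,CX}, therefore cannot tell the two cases apart. The difference lies in how $k$ varies along hyperplanes.
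\end{Remark}

Our last result makes no smoothness assumption, and it identifies the discarded directions. Let $\kappa_d(K)$ be the infimum of the $\kappa\ge1$ for which some random feature kernel satisfies \eqref{eq:approx}, for every data set in $\R^p$, on the subspace
\[
\Big\{c\in\R^T:\ \sum_i c_iP(x_i)=0\text{ for all polynomials $P$ of degree at most }d\Big\}.
\]
For $d=0$ this compares the centered Gram matrices studied in \cite{LC}.

Let $\cS$ be the space of functions $f$ with $\hat f\in C_c^\infty(\R^p\setminus\{0\})$. For an even complex polynomial $F$ on $\Sph$, the \emph{angular filter} $f\mapsto F\star f$ multiplies $\hat f(\xi)$ by $F(\xi/\|\xi\|)$. Let $\Lambda_n(K)\in[1,\infty]$ be the least constant such that
\begin{equation}\label{eq:gain}
\sum_{i=1}^nK\Big[\sum_{j=1}^nF_{ij}\star f_j\Big]\le\Lambda_n(K)\sum_{j=1}^nK[f_j]
\end{equation}
for all $f_j\in\cS$ and all matrices of filters whose values $(F_{ij}(\theta))$ have operator norm at most one on $\Sph$.

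\begin{Theorem}[The optimal factor on the whole space]\label{thm:global}
Let $K$ be any kernel on $\R^p$ with $K(a,a)=o(\|a\|^{2d+2})$ at infinity, where $d\ge0$ is an integer. Then
\[
\kappa_d(K)=\sup_n\Lambda_n(K),\qquad\text{and}\qquad \Lambda_1(K)\le\kappa_d(K)\le\Lambda_1(K)^2 .
\]
When $\kappa_d(K)$ is finite, it is attained.
\end{Theorem}

The proof is in Section~\ref{sm:global}. No constant in the statement depends on $p$.

\begin{Remark}[Function spaces of random feature models]\label{rem:rkhs}
Under the same growth condition, the reproducing kernel Hilbert space of $K$ coincides with that of some random feature kernel, modulo polynomials of degree at most $d$, if and only if $\Lambda_1(K)<\infty$. This is also proved in Section~\ref{sm:global}.
\end{Remark}

\section{Closed-Form Examples}
\label{sec:examples}

\subsection{Non-stationary Mat\'ern kernels}

Let $K(a,b)=v(a)v(b)M(a-b)$, with $M$ a Mat\'ern kernel and $v$ smooth and positive. Then $k(a,\theta)$ is proportional to $v(a)^2$. Any two points lie on a common hyperplane, so
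\[
\kappa_\cX(K)=\max_{\overline\cX}v^2\Big/\min_{\overline\cX}v^2 .
\]
Every larger factor is achieved with a constant modulation $\mu$. Ordinary random Fourier features, which ignore $v$, are thus optimal among all weights and activations.

\subsection{The ReLU tangent kernel}

Let $\varphi(t)=\sqrt2\max(t,0)$ and $L\ge1$, and let $\cX$ be the ball of radius $R$ about the origin. Write $u=\|a\|^2$ and $t=\theta^\T a$. Here $\Theta_\ell(a,a)=\ell\,(u+\beta^2(\ell+1)/2)$. Formulas \eqref{eq:symbol} and \eqref{eq:leaky} below give, for $\Theta_{L+1}$,
\[
k(a,\theta)\ \propto\ \sum_{\ell=1}^L\sqrt\ell\,\Big(1+\frac{t^2}{\ell\beta^2}\Big)^{-\frac{p+1}2}\Big(u+\beta^2\,\frac{\ell+1}2\Big).
\]
On a hyperplane at distance $|t|$ from the origin, $u$ ranges over $[t^2,R^2]$. The largest ratio there is $1+(R^2-t^2)/(t^2+\beta^2\bar\ell(t))$, where $\bar\ell(t)$ is the mean of $(\ell+1)/2$ under the displayed weights. The factor containing $t$ is nondecreasing in $\ell$, so $\bar\ell(t)\ge\bar\ell(0)$ and the maximum is at $t=0$. Hence, in every dimension,
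\[
\kappa_\cX(\Theta_{L+1})=1+\frac{2R^2}{\beta^2}\cdot\frac{\sum_{\ell\le L}\sqrt\ell}{\sum_{\ell\le L}\sqrt\ell\,(\ell+1)} .
\]
For one hidden layer this is $1+R^2/\beta^2$.

\section{Conclusion}
\label{sec:conclusion}

We have computed how well a kernel can be spectrally approximated by one hidden layer when nothing else about the layer is restricted. The obstruction is the invariance of all such layers under angular phase filters. As a consequence, the equivalence of deep and shallow random networks on the sphere extends to unnormalized data for Leaky ReLU conjugate kernels, up to finitely many directions and a factor arbitrarily close to one. It fails by an exponential factor for the other activations in Theorem~\ref{thm:deep}.

The factor in \eqref{eq:approx} is a worst-case quantity. The lower bound of Theorem~\ref{thm:deep} is witnessed by high-frequency test functions. We do not claim that it is visible when $T$ is proportional to $p$, or that it forces an exponential gap in prediction error. We also give no bound on the codimension $\nu$ in Theorem~\ref{thm:local}. Finite-sample versions remain open, as does the classification of smooth activations, whose kernels fall under Theorem~\ref{thm:global} but not under Assumption~\ref{ass}.

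\begin{thebibliography}{99}\small
\bibitem{Aro} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.} 68, 1950.
\bibitem{Avron} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
\bibitem{BB} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021. arXiv:2009.14397.
\bibitem{CX} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. \emph{ICLR}, 2021.
\bibitem{DFS} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. \emph{NIPS}, 2016.
\bibitem{ES} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{Haa} U.~Haagerup. Solution of the similarity problem for cyclic representations of $C^*$-algebras. \emph{Ann. of Math.} 118, 1983.
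\bibitem{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem{JGH} A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{LC} Z.~Liao and R.~Couillet. On the spectrum of random features maps of high dimensional data. \emph{ICML}, 2018. arXiv:1805.11916.
\bibitem{Pau} V.~Paulsen. \emph{Completely Bounded Maps and Operator Algebras}. Cambridge University Press, 2002.
\bibitem{Pri} M.~B.~Priestley. Evolutionary spectra and non-stationary processes. \emph{J. Roy. Statist. Soc. B} 27, 1965.
\bibitem{RR} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{SAD} J.~B.~Simon, S.~Anand and M.~R.~DeWeese. Reverse engineering the neural tangent kernel. \emph{ICML}, 2022. arXiv:2106.03186.
\bibitem{Tay} M.~E.~Taylor. \emph{Partial Differential Equations II}. Springer, 1996.
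\bibitem{Tian} J.~Tian. Ridge kernel averaging and uniform approximation. arXiv:2508.17410, 2025.
\bibitem{TLC} H.~Tiomoko Ali, Z.~Liao and R.~Couillet. Random matrices in service of ML footprint: ternary random features with no performance loss. \emph{ICLR}, 2022. arXiv:2110.01899.
\bibitem{YS} G.~Yehudai and O.~Shamir. On the power and limitations of random features for understanding neural networks. \emph{NeurIPS}, 2019. arXiv:1904.00687.
\bibitem{Zhang} J.~Zhang, A.~May, T.~Dao and C.~R\'e. Low-precision random Fourier features for memory-constrained kernel approximation. \emph{AISTATS}, 2019.
\end{thebibliography}

\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Theorem~\ref{thm:local}}
\label{sm:local}

Let $\kappa_*$ be the right side of \eqref{eq:formula}. We use two standard facts \cite{Hor,Tay}. Let $A$ be the real symmetric integral kernel of a classical operator of order $-m<-p$, with principal symbol $k_A(a,\xi/\|\xi\|)\|\xi\|^{-m}$.

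\begin{description}
\item[(F1)] For $e\in\Sph$, we have $\lambda^mA[e^{i\lambda e^\T\cdot}\chi]\to\int k_A(a,e)|\chi(a)|^2da$ as $\lambda\to\infty$, uniformly for $\chi$ in bounded subsets of $C_c^\infty$.
\item[(F2)] (G\aa rding's inequality.) If $k_A>0$ on $\overline\cX\times\Sph$, there are $c,C>0$ such that $A[f]\ge c\|f\|^2_{H^{-m/2}}-C\|f\|^2_{H^{-(m+1)/2}}$ for all $f\in H^{-m/2}$ supported in $\overline\cX$.
\end{description}

By Rellich's theorem, (F2) implies that $A[f]\ge0$ on a subspace of some finite codimension $\nu$. Point masses belong to $H^{-m/2}$ because $m>p$. So every matrix $(A(x_i,x_j))$ with $x_i\in\cX$ is nonnegative on a subspace of codimension at most $\nu$.

\subsection{Upper bound}

Fix $\kappa>\kappa_*$. We claim that there is a smooth $\mu>0$ on $\Sph\times\R$ with $\mu(-\theta,-t)=\mu(\theta,t)$ and
\begin{equation}\label{eq:mu}
\mu(\theta,\theta^\T a)<k(a,\theta)<\kappa\,\mu(\theta,\theta^\T a)\qquad\text{on }\overline\cX\times\Sph .
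\end{equation}
For each hyperplane $(\theta,t)$, the definition of $\kappa_*$ gives a positive constant satisfying \eqref{eq:mu} on its intersection with $\overline\cX$. By compactness the same constant works for nearby hyperplanes. The inequalities are preserved by convex combinations, so a partition of unity followed by symmetrization gives $\mu$.

Let $\eta\ge0$ be smooth and radial, zero near the origin and one near infinity. With $\theta=\xi/\|\xi\|$, put
\[
\Phi(a,b)=(2\pi)^{-p}\int\sqrt{\mu(\theta,\theta^\T a)\mu(\theta,\theta^\T b)}\;e^{i\xi^\T(a-b)}\,\eta(\xi)\|\xi\|^{-m}d\xi .
\]
By symmetry the exponential may be replaced by a cosine. Draw $\xi$ with density proportional to $\eta(\xi)\|\xi\|^{-m}$, and draw an independent uniform phase $\vartheta$. Then $\Phi$ is the random feature kernel of a constant multiple of $\sigma(t)=\sqrt{\mu(\theta,t)}\cos(\|\xi\|t+\vartheta)$. It also defines a classical operator, with principal symbol $\mu(\theta,\theta^\T a)\|\xi\|^{-m}$. By \eqref{eq:mu}, fact (F2) applies to $K-\Phi$ and to $\kappa\Phi-K$. Hence $\kappa_\cX(K)\le\kappa$.

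\subsection{Sliding a wave along a hyperplane}

Fix $x,y\in\cX$ and a unit vector $e$ orthogonal to $v=y-x$. Take $\delta>0$ so small that $B=B(x,4\delta)\cup B(y,4\delta)$ has its closure in $\cX$. Let $\|\Phi\|_B$ be the operator norm of $\Phi$ on $L^2(B)$.

\begin{Lemma}\label{lem:slide}
For every integer $N\ge1$ there is a polynomial $P(\eta,h)$ on $\R^p\times\R$, with $P(\eta,0)=1$, having the following property. For $\chi\in C_c^\infty(B(x,\delta))$ and $\lambda\ge1$, put
\[
f(a)=e^{i\lambda e^\T a}\chi(a),\qquad g(a)=e^{i\lambda e^\T a}\big(P(-i\nabla,\lambda^{-1})\chi\big)(a-v).
\]
Then every random feature kernel $\Phi$ on $\cX$ satisfies
\[
\big|\Phi[f]^{1/2}-\Phi[g]^{1/2}\big|\le C\lambda^{-N}\|\Phi\|_B^{1/2}.
\]
The constant $C$ is independent of $\Phi$ and $\lambda$, and is uniform for $\chi$ in bounded sets.
\end{Lemma}

\begin{proof}
Let $N'=N+2p$, and let $P$ be the Taylor polynomial in $h$, of degree $N'-1$, of
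\[
E(\eta,h)=\exp\big(i\,v^\T\eta\,(1-\|e+h\eta\|^{-1})\big).
\]
The coefficient of $h^j$ is a polynomial in $\eta$ of degree at most $2j$. For $0<h\le1$ and $e+h\eta\ne0$,
\begin{equation}\label{eq:taylor}
|E(\eta,h)-P(\eta,h)|\le Ch^{N'}(1+\|\eta\|)^{2N'}.
\end{equation}
If $h\|\eta\|\le1/2$, this is Taylor's formula. Otherwise $1\le2h\|\eta\|$, and the bound holds separately for $E$ and for each term of $P$.

Replacing $(\theta,\sigma(t))$ by $(-\theta,\sigma(-t))$ when needed, we may assume $\theta^\T e\ge0$. Put
\[
\epsilon_\theta=g_\theta-e^{-i\lambda v^\T\theta}f_\theta .
\]
With $\eta=s\theta-\lambda e$, formula \eqref{eq:slice} gives
\[
\widehat{\epsilon_\theta}(s)=\big(e^{-iv^\T\eta}P(\eta,\lambda^{-1})-e^{-i\lambda v^\T\theta}\big)\hat\chi(\eta).
\]
For $s>0$, the relation $v\perp e$ gives $\lambda v^\T\theta=v^\T\eta/\|e+\eta/\lambda\|$. The bracket is then $e^{-iv^\T\eta}(P-E)$, and \eqref{eq:taylor} applies. For $s\le0$ we have $\|\eta\|\ge\lambda$, and we use the rapid decay of $\hat\chi$. In both cases $\|\eta\|\ge\big||s|-\lambda\big|$, so for every $M$,
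\[
|\widehat{\epsilon_\theta}(s)|\le C_M\lambda^{-N'}\big(1+\big||s|-\lambda\big|\big)^{-M}.
\]
By Fourier inversion, $\epsilon_\theta$ and $\epsilon_\theta^{(2p)}$ are $O(\lambda^{-N})$, uniformly in $\theta$ and $t$. They are supported in the set $I_\theta$ of points within $\delta$ of $\theta^\T x$ or of $\theta^\T y$.

Cutting off a radial fundamental solution of $\Delta^p$, write the Dirac mass as $\Delta^pU_1+U_2$. Here $U_1,U_2$ are continuous, radial and supported in $B(0,\delta)$. Their hyperplane integrals $u_1,u_2$ are even and independent of $\theta$, and $u_1^{(2p)}+u_2$ is the Dirac mass on $\R$. Since $\int_B\Phi(a,a)\,da<\infty$, almost surely $\sigma$ is square integrable within $3\delta$ of $\theta^\T x$ and of $\theta^\T y$. Therefore
\[
\int\sigma\,\epsilon_\theta=\int(\sigma*u_1)\,\epsilon_\theta^{(2p)}+\int(\sigma*u_2)\,\epsilon_\theta .
\]
Let $B'=B(x,2\delta)\cup B(y,2\delta)$. For $t\in I_\theta$, the section $B'\cap\{\theta^\T a=t\}$ has area bounded below. Hence
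\[
\E\int_{I_\theta}|\sigma*u_j|^2\le C\int_{B'}\E|(\sigma*u_j)(\theta^\T a)|^2da=C\int_{B'}\Phi[U_j(\cdot-a)]\,da\le C'\|\Phi\|_B .
\]
It follows that $\E|\int\sigma\epsilon_\theta|^2\le C\lambda^{-2N}\|\Phi\|_B$. The factor $e^{-i\lambda v^\T\theta}$ has modulus one, so \eqref{eq:slice} and the triangle inequality in $L^2$ finish the proof.
\end{proof}

\subsection{Lower bounds}

Let $\Phi,\kappa,\nu$ be as in Definition~\ref{def:kappa}. The form $K-\Phi$ cannot be negative definite on a subspace of $C_c^\infty(\cX)$ of dimension $\nu+1$, since Riemann sums would then give such a subspace for a Gram matrix. It is therefore nonnegative on a subspace of codimension at most $\nu$, namely the orthogonal complement, for this form, of a maximal negative subspace. The same holds for $\kappa\Phi-K$. So $\Phi[f]\le K[f]\le\kappa\Phi[f]$ on a subspace $\mathcal V$ of codimension at most $2\nu$.

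Take $x,y,e,\delta$ as above, $N>m$, and a subspace of $C_c^\infty(B(x,\delta))$ of dimension $4\nu+1$. The functions $f$ and $g$ of Lemma~\ref{lem:slide} are linear in $\chi$. For each $\lambda$ we can thus choose $\chi$ in this subspace, of unit $L^2$ norm, with $f,g\in\mathcal V$. These $\chi$ form a bounded set, and
\begin{equation}\label{eq:chain}
K[f]^{1/2}\le\kappa^{1/2}\Phi[f]^{1/2}\le\kappa^{1/2}K[g]^{1/2}+O(\lambda^{-N}).
\end{equation}
The envelope $P(-i\nabla,\lambda^{-1})\chi$ differs from $\chi$ by $O(1/\lambda)$ in $C_c^\infty$. Multiplying \eqref{eq:chain} by $\lambda^{m/2}$ and using (F1), we get
\[
\inf_{B(x,\delta)}k(\cdot,e)\le\kappa\sup_{B(y,\delta)}k(\cdot,e).
\]
Letting $\delta\to0$ gives $k(x,e)\le\kappa\,k(y,e)$. This extends to distinct $x,y\in\overline\cX$ by approximating $x$, $y$ and $e$. Hence $\kappa\ge\kappa_*$.

Finally, \eqref{eq:ridge} says that $\Phi_\varepsilon[f]+\varepsilon\int|f|^2/\pi$ lies between $c_1$ and $c_2$ times $K[f]+\varepsilon\int|f|^2/\pi$. In particular $\|\Phi_\varepsilon\|_B$ is bounded. Apply Lemma~\ref{lem:slide} with $\chi$ and $\lambda$ fixed, and let $\varepsilon\to0$. This gives the inequality between the outer terms of \eqref{eq:chain}, with $\kappa=c_2/c_1$. We conclude as before. \qed

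\section{Proof of Theorem~\ref{thm:deep}}
\label{sm:deep}

Let $\tau_j$ be the kinks of $\varphi$ and $J_j\ne0$ the jumps of $\varphi'$ there. For $Z\sim\mathcal N(0,z)$ define
\[
Q(z)=\E\varphi(Z)^2+\beta^2,\qquad D(z)=\E\varphi'(Z)^2,\qquad V(z)=\min_{c\in\R}\big\{\E(Z\varphi'(Z)-c\varphi(Z))^2+c^2\beta^2\big\}.
\]
Computing the minimum and differentiating the Gaussian density, we find
\begin{equation}\label{eq:V}
V=\E[Z^2\varphi'(Z)^2]-\frac{(\E[Z\varphi(Z)\varphi'(Z)])^2}{Q}=zD+2z^2D'-\frac{z^2Q'^2}{Q}.
\end{equation}
The three functions are positive and real analytic on $(0,\infty)$. The choice $c=1$ shows that $V$ is bounded, because $t\varphi'(t)-\varphi(t)$ is bounded.

\subsection{The field and its gradient}

Write $u=\|a\|^2$. Define functions of $u$, independent of $p$, by $q_1=u+\beta^2$, $A_1=1$, $\rho_1=\beta^2/q_1$ and
\begin{equation}\label{eq:rec}
q_{\ell+1}=Q(q_\ell),\qquad A_{\ell+1}=A_\ell D(q_\ell),\qquad \rho_{\ell+1}=\rho_\ell+u\Big(\frac{q_\ell'}{q_\ell}\Big)^2\frac{V(q_\ell)}{A_{\ell+1}} .
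\end{equation}
Put $\gamma_\ell=\sqrt u\,q_\ell'/q_\ell$. The field $Z_\ell$ is mean-square differentiable, and at the point $a$ the following hold.
\begin{itemize}
\item The value $Z_\ell$ has variance $q_\ell$.
\item The radial derivative is $\gamma_\ell Z_\ell$ plus an independent $\mathcal N(0,A_\ell\rho_\ell)$ variable.
\item The $p-1$ tangential derivatives are independent $\mathcal N(0,A_\ell)$ variables, independent of the rest.
\end{itemize}
This is immediate for $\ell=1$. By the chain rule, $\nabla Z_{\ell+1}$ has covariance $\E[\varphi'(Z_\ell)^2\nabla Z_\ell\nabla Z_\ell^\T]$. Its covariance with $Z_{\ell+1}$ is $\E[\varphi(Z_\ell)\varphi'(Z_\ell)\nabla Z_\ell]=\frac12\nabla q_{\ell+1}$. The tangential variance is thus $A_{\ell+1}$. By \eqref{eq:V}, the conditional radial variance is $A_{\ell+1}\rho_\ell+\gamma_\ell^2V(q_\ell)$, which completes the induction. In particular $(Z_\ell(a),\nabla Z_\ell(a))$ has a positive density $\mathsf p_{\ell,a}$ on $\R\times\R^p$.

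For $a\ne b$, the pair $(Z_\ell(a),Z_\ell(b))$ is also nondegenerate. Indeed, if this holds at level $\ell$, then $\varphi(Z_\ell(a))\ne\varphi(Z_\ell(b))$ in $L^2$. Appending the common coordinate $\beta$ makes these two vectors linearly independent.

\subsection{The local spectral density}

\begin{Lemma}\label{lem:symbol}
For $L\ge1$, the kernels $\Sigma_{L+1}$ and $\Theta_{L+1}$ satisfy Assumption~\ref{ass}, with $m=p+3$ and $m=p+1$ respectively. Their local spectral densities are
\begin{equation}\label{eq:symbol}
k(a,\theta)=C_{p,m}\sum_{\ell=1}^Lw_\ell(u)\sum_jJ_j^2\int_\R|s|^{m-1}\,\mathsf p_{\ell,a}(\tau_j,s\theta)\,ds .
\end{equation}
Here $C_{p,m}>0$. The weights are $w_\ell=A_{L+1}/A_{\ell+1}$ for $\Sigma_{L+1}$, and $w_\ell=\Theta_\ell(a,a)A_{L+1}/A_{\ell+1}$ for $\Theta_{L+1}$.
\end{Lemma}

\begin{proof}
We show by induction that $\Sigma_\ell$ has the form \eqref{eq:polar} with $\alpha=3$. The kernel $\Sigma_1$ is smooth. For the inductive step let $b=a+r\omega$, $Z=Z_\ell(a)$ and $Z_\ell(b)=Z+rY$. The covariance of $(Z,Y)$ is smooth in $(a,r,\omega)$ up to $r=0$, where $Y=\omega^\T\nabla Z_\ell(a)$. It is everywhere nondegenerate.

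We first check that $\E\varphi(Z)\varphi(Z+rY)$ and $\E\varphi'(Z)\varphi'(Z+rY)$ are smooth up to $r=0$. Write $\varphi$ as an affine function plus $\sum_jJ_j\max(t-\tau_j,0)$. Terms involving the affine part are clearly smooth. Each other term is the integral of a polynomial times the Gaussian density over $\{z>\tau_i,\ z+ry>\tau_j\}$. Integrate first in $z$, and split the integral in $y$ at $(\tau_j-\tau_i)/r$. On each piece the integrand is smooth, and all its derivatives have Gaussian decay in $y$. The splitting point is $0$ if $i=j$, and otherwise it tends to infinity like $1/r$. In both cases the result is smooth up to $r=0$.

Next we identify the leading singular term. Let $S$ be a primitive of $\varphi'^2$, and let $\Var_{[x,y]}\varphi'$ be the variance of $\varphi'$ at a uniform point between $x$ and $y$. Then
\[
(\varphi(y)-\varphi(x))^2=(y-x)(S(y)-S(x))-(y-x)^2\Var_{[x,y]}\varphi' .
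\]
Write $q_a=\Sigma_\ell(a,a)$ and $D_a=D(q_a)$, and likewise for $b$. By Gaussian integration by parts, the first term on the right, evaluated at $(Z,Z+rY)$, has mean $(q_a-\Sigma_\ell(a,b))D_a+(q_b-\Sigma_\ell(a,b))D_b$. Consequently
\[
\Sigma_{\ell+1}(a,b)=\text{smooth}+\tfrac12(D_a+D_b)\,\Sigma_\ell(a,b)+\tfrac12r^2\,\E\big[Y^2\Var_{[Z,Z+rY]}\varphi'\big].
\]
If the segment contains only the kink $\tau_j$, at a fraction $x$ of its length, the variance is $J_j^2x(1-x)$. Segments containing two kinks contribute $O(r^N)$ for every $N$. Since $\int_0^1x(1-x)\,dx=1/6$, the last term is, with $h=b-a$,
\[
\frac1{12}\sum_jJ_j^2\int|v^\T h|^3\,\mathsf p_{\ell,a}(\tau_j,v)\,dv+o(r^3).
\]
This term is smooth in $(a,r,\omega)$ and is $O(r^3)$, which completes the induction. Similarly,
\begin{align*}
\E\varphi'(Z)\varphi'(Z+rY)&=\tfrac12(D_a+D_b)-\tfrac12\E(\varphi'(Z+rY)-\varphi'(Z))^2\\
&=\tfrac12(D_a+D_b)-\frac12\sum_jJ_j^2\int|v^\T h|\,\mathsf p_{\ell,a}(\tau_j,v)\,dv+o(r).
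\end{align*}
So $\Theta_{\ell+1}$ has the form \eqref{eq:polar} with $\alpha=1$. In both recursions, each later layer $i$ multiplies the leading singular term by $D(q_i)$. This gives the weights $w_\ell$.

It remains to take Fourier transforms. Up to positive constants, $-|x|$ and $|x|^3$ are
\[
\int_0^\infty(\cos\lambda x-1)\,\lambda^{-2}d\lambda\qquad\text{and}\qquad\int_0^\infty\big(\cos\lambda x-1+\tfrac12\lambda^2x^2\big)\lambda^{-4}d\lambda .
\]
Insert $x=v^\T h$ and substitute $\xi=\lambda v$. The polynomial terms contribute only at $\xi=0$. Elsewhere the transform is a positive multiple of the even part of
\[
\int_0^\infty\lambda^{-m-1}\mathsf p_{\ell,a}(\tau_j,\xi/\lambda)\,d\lambda=\|\xi\|^{-m}\int_0^\infty s^{m-1}\mathsf p_{\ell,a}(\tau_j,s\xi/\|\xi\|)\,ds .
\]
This proves \eqref{eq:symbol}, and $k$ is positive.
\end{proof}

\subsection{Proof of (i)}

For a Leaky ReLU, $D$ is constant and $Q(z)=Dz+\beta^2$. So $A_\ell$ is constant and $q_\ell=A_\ell u+b_\ell$, with a constant $b_\ell\ge A_\ell\beta^2$. Since $\varphi'(t)^2+\varphi'(-t)^2=2D$, the symmetry $Z_\ell\mapsto-Z_\ell$ shows inductively that $\nabla Z_\ell$ has covariance $A_\ell I_p$. Its covariance with $Z_\ell$ is $A_\ell a$. Thus $Z_\ell-a^\T\nabla Z_\ell$ is independent of the gradient and has variance $b_\ell$. With $t=\theta^\T a$, we obtain
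\begin{equation}\label{eq:leaky}
\mathsf p_{\ell,a}(0,s\theta)=(2\pi A_\ell)^{-p/2}(2\pi b_\ell)^{-1/2}\exp\Big(-\frac{s^2}{2A_\ell}-\frac{s^2t^2}{2b_\ell}\Big).
\end{equation}
This depends on $a$ only through $t$. For $\Sigma_{L+1}$ the weights $w_\ell$ are constant, so Theorem~\ref{thm:local} gives the factor $1$. For $\Theta_{L+1}$, each $w_\ell$ is a positive combination of $q_1,\dots,q_\ell$. It is strictly increasing in $u$, and it varies by a factor at most $1+R^2/\beta^2$ on $[0,R^2]$. Theorem~\ref{thm:local} gives the two remaining inequalities.

\subsection{Proof of (ii): the exponent}

Put $\zeta_\ell(u)=(1/\rho_\ell(u)-1)/u$. It extends analytically to $u=0$, since $\rho_\ell(0)=1$. For $t^2\le u\le R^2$, the quantity $H_\ell=1+t^2\zeta_\ell(u)$ lies between $1$ and $1/\rho_\ell$, so it is bounded above and away from zero.

Insert the Gaussian density described after \eqref{eq:rec} into \eqref{eq:symbol}, and rescale $s$ by $\sqrt{A_\ell}$. Up to factors bounded above and below independently of $p$, the integral becomes
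\[
(2\pi)^{-p/2}\int_\R|s|^{m-1}e^{-H_\ell s^2/2+Bs}\,ds=C'_{p,m}\,H_\ell^{-m/2}\;\E\cosh\big(B\chi_m/\sqrt{H_\ell}\big).
\]
Here $B$ is bounded independently of $p$, and $\chi_m$ is the norm of a standard Gaussian vector in $\R^m$. By Gaussian concentration, $1\le\E\cosh(c\chi_m)\le e^{|c|\sqrt m+c^2/2}$.

By \eqref{eq:rec}, $\rho_\ell$ is nondecreasing in $\ell$, so $H_L$ is the smallest of $H_1,\dots,H_L$. Uniformly on $\overline\cX\times\Sph$, we therefore have
\[
k(a,\theta)=C''_{p,m}\,\big(1+t^2\zeta_L(u)\big)^{-p/2}e^{O(\sqrt p)}.
\]
For both kernels, Theorem~\ref{thm:local} now gives $\log\kappa_\cX=\Gamma p+O(\sqrt p)$, where
\begin{equation}\label{eq:Gamma}
\Gamma=\frac12\max\left\{\log\frac{1+t^2\zeta_L(u)}{1+t^2\zeta_L(u')}:\ u,u'\in[R_0^2,R^2],\ t^2\le\min(u,u')\right\}.
\end{equation}

\subsection{Proof of (ii): the exponent is positive}

Suppose that $\Gamma=0$. Then $\zeta_L$ equals a constant $c$ on an interval. The recursion \eqref{eq:rec} is analytic on $u>-\beta^2$, so $\rho_L(u)(1+cu)=1$ on this whole half-line. Since $L\ge2$, we have $\rho_L>\rho_1>0$ for $u>0$, and hence $0\le c<\beta^{-2}$. Put $z=u+\beta^2$ and $\tilde c=c/(1-c\beta^2)\ge0$. Then
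\[
\frac{\rho_L-\rho_1}u=\frac1{z(1+\tilde cz)}.
\]
On the other hand, separating the first layer in \eqref{eq:rec} gives
\[
\frac{\rho_L-\rho_1}u=\frac{V(z)}{z^2D(z)}+\frac{Q'(z)^2}{D(z)}\,W(Q(z)).
\]
The function $W$ collects the later layers and is analytic on $(0,\infty)$; it is zero if $L=2$. Put $U(y)=1/y-W(y)$. By \eqref{eq:V}, the two expressions agree exactly when
\begin{equation}\label{eq:ode}
2D'(z)+\frac{\tilde c\,D(z)}{1+\tilde cz}=Q'(z)^2\,U(Q(z)),\qquad z>0 .
\end{equation}

We examine the exponentially small terms of \eqref{eq:ode} as $z\to0$. Since $\varphi(0)=0$ and $\varphi$ is not a Leaky ReLU, the plane curve $t\mapsto(\varphi(t),\varphi(-t))$, $t\ge0$, has a first corner at some $\tau>0$. Let $v_0\ne v_1$ be its velocities just before and just after $\tau$. Put
\[
D_0=\tfrac12\|v_0\|^2,\qquad \epsilon(z)=(2\pi z)^{-1/2}e^{-\tau^2/2z}.
\]
The function $D$ is the integral over $t>0$ of the squared speed against the $\mathcal N(0,z)$ density. The heat equation gives
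\begin{equation}\label{eq:Qprime}
Q'(z)=D(z)+\sum_j\varphi(\tau_j)J_j\,(2\pi z)^{-1/2}e^{-\tau_j^2/2z}.
\end{equation}
A kink at zero does not contribute to this sum. Corners beyond $\tau$ contribute $o(\epsilon)$ to each of the following expansions, so as $z\to0$,
\begin{align*}
D&=D_0+o(\epsilon),& 2D'&=\big(\|v_1\|^2-\|v_0\|^2\big)\,\tau\epsilon/z+o(\epsilon),\\
Q&=\beta^2+D_0z+o(\epsilon),& Q'&=D_0+\tau\,v_0^\T(v_1-v_0)\,\epsilon+o(\epsilon).
\end{align*}
Substituting in \eqref{eq:ode} shows that
\[
G(z)=\frac{\tilde cD_0}{1+\tilde cz}-D_0^2\,U(\beta^2+D_0z)
\]
is $O(\epsilon/z)$. As $G$ is analytic at $z=0$, it vanishes identically. What remains of \eqref{eq:ode}, after division by $\tau\epsilon$, is
\[
\frac{\|v_1\|^2-\|v_0\|^2}z=2D_0\,U(\beta^2)\,v_0^\T(v_1-v_0)+o(1).
\]
It follows that $\|v_1\|=\|v_0\|$. Since $v_1\ne v_0$, this forces $D_0>0$ and $v_0^\T(v_1-v_0)=-\frac12\|v_1-v_0\|^2\ne0$. Hence $U(\beta^2)=0$. Now $G(0)=0$ gives $\tilde c=0$, and $G\equiv0$ gives $U\equiv0$. Thus $\rho_L\equiv1$, and \eqref{eq:ode} shows that $D\equiv D_0$.

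Finally let $u\to\infty$. By \eqref{eq:Qprime}, $Q'(z)\to D_0>0$ at infinity. So $q_\ell$ grows linearly, $q_\ell'$ is bounded, and $A_\ell$ is constant. Since $V$ is bounded, \eqref{eq:rec} gives $\rho_L=O(1/u)$. This contradicts $\rho_L\equiv1$, and therefore $\Gamma>0$. \qed

\section{Proof of Theorem~\ref{thm:global}}
\label{sm:global}

Write $K(a,b)=\langle\psi(a),\psi(b)\rangle$, with $\psi$ continuous and taking values in a separable complex Hilbert space. Put $\psi[f]=\int f\psi$, so that $K[f]=\|\psi[f]\|^2$, and let $\Lambda=\sup_n\Lambda_n(K)$. We use the fact that a tempered distribution annihilates $\cS$ if and only if it is a polynomial.

\subsection{Lower bound}

Let $\Phi$ achieve a factor $\kappa$. Fix a unisolvent set of points for polynomials of degree at most $d$. Subtract from the feature maps of $K$ and $\Phi$ their interpolating polynomials, and call the resulting kernels $\tilde K$ and $\tilde\Phi$. The hypothesis is equivalent to $\tilde\Phi\preceq\tilde K\preceq\kappa\tilde\Phi$ on all vectors. In particular $\Phi$ has polynomial growth, and integration gives $\Phi[f]\le K[f]\le\kappa\Phi[f]$ for $f\in\cS$.

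By \eqref{eq:slice}, $(F\star f)_\theta=F(\theta)f_\theta$. A matrix of filters therefore acts on the random vector $(\int\sigma\,(f_j)_\theta)_j$ as the contraction $(F_{ij}(\theta))$. So $\Phi$ satisfies \eqref{eq:gain} with constant one, and $K$ satisfies it with constant $\kappa$. This proves $\Lambda\le\kappa_d(K)$.

\subsection{Upper bound}

We use the following results (\cite{Haa}, \cite[Chapter~9]{Pau}). Let $\varpi$ be a bounded unital homomorphism from a commutative unital $C^*$-algebra into the operators on a Hilbert space. Its completely bounded norm, that is, the supremum of the norms of its entrywise actions on matrices, satisfies $\|\varpi\|_{cb}\le\|\varpi\|^2$. Moreover there is an invertible $S$ with $\|S\|\|S^{-1}\|=\|\varpi\|_{cb}$ such that $S\varpi(\cdot)S^{-1}$ is a $*$-representation.

Assume $\Lambda_1(K)<\infty$, since otherwise all quantities are infinite. Let $\mathcal H_0$ be the closure of $\psi[\cS]$, and let $\psi_0$ be the orthogonal projection of $\psi$ on $\mathcal H_0$. Then $\psi-\psi_0$ annihilates $\cS$ and is $o(\|a\|^{d+1})$, so it is a polynomial of degree at most $d$. If $\mathcal H_0=\{0\}$, the kernel $\Phi=0$ gives the factor one.

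Otherwise define $\varpi(F)\psi[f]=\psi[F\star f]$. By \eqref{eq:gain} this is well defined and bounded. By the Stone--Weierstrass theorem it extends to a unital homomorphism from the even continuous functions on $\Sph$ into the operators on $\mathcal H_0$. By definition, $\|\varpi\|^2=\Lambda_1(K)$ and $\|\varpi\|_{cb}^2=\Lambda$. Hence $\Lambda\le\Lambda_1(K)^2$, and there is a Hilbert norm $\|\cdot\|_*$ on $\mathcal H_0$ with
\begin{equation}\label{eq:norms}
\|x\|_*^2\le\|x\|^2\le\Lambda\|x\|_*^2
\end{equation}
for which $\varpi$ is a $*$-representation. By the spectral theorem we may identify $(\mathcal H_0,\|\cdot\|_*)$ with $L^2$ of a probability space, on which $\varpi(F)$ is multiplication by $F(\theta)$ for a random unit vector $\theta$.

We now show that $\psi_0$ is a ridge function in the direction $\theta$, up to a polynomial. For $F_{ij}(\theta)=\theta_i\theta_j$ and $f\in\cS$, we have $\sum_jF_{ij}\star\partial_jf=\partial_if$. So the vector-valued distribution
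\[
G=(I-\theta\theta^\T)\nabla\psi_0
\]
annihilates $\cS$, and each of its scalar projections is a polynomial. Testing on dilates of a test function and using $\psi_0=o(\|a\|^{d+1})$ shows that these polynomials have degree at most $d-1$. Thus $G$ is a polynomial of degree at most $d-1$ with coefficients in $L^2$, and $G=0$ if $d=0$. Define
\[
P(a)=\int_0^1a^\T G\big(\theta\theta^\T a+s(I-\theta\theta^\T)a\big)\,ds .
\]
This is a polynomial of degree at most $d$ with coefficients in $L^2$.

Take a jointly measurable version of $\psi_0$. Let $\psi_\delta$ and $G_\delta$ be the convolutions of $\psi_0$ and $G$ with a smooth compactly supported approximate identity, and define $P_\delta$ from $G_\delta$ as above. Almost surely $\psi_\delta$ is smooth and $(I-\theta\theta^\T)\nabla\psi_\delta=G_\delta$ everywhere. Integrating along the segment from $\theta\theta^\T a$ to $a$ gives
\[
\psi_\delta(a)-P_\delta(a)=\sigma_\delta(\theta^\T a),\qquad\text{where }\sigma_\delta(t)=\psi_\delta(t\theta).
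\]
Choose $\delta_n\to0$ with $\sup_{\|a\|\le n}\|\psi_{\delta_n}(a)-\psi_0(a)\|_*\le2^{-n}$. For each $a$, the left side then converges almost surely to $\psi_0(a)-P(a)$. Let $\sigma(t)=\lim_n\sigma_{\delta_n}(t)$ where the limit exists, and $\sigma(t)=0$ elsewhere. Then, for every $a$,
\[
\psi_0(a)-P(a)=\sigma(\theta^\T a)\qquad\text{almost surely.}
\]

Put $\Phi(a,b)=\operatorname{Re}\E\,\sigma(\theta^\T a)\overline{\sigma(\theta^\T b)}$. This is a random feature kernel, obtained by choosing $\sqrt2\operatorname{Re}\sigma$ or $\sqrt2\operatorname{Im}\sigma$ with a fair coin. If $c\in\R^T$ annihilates polynomials of degree at most $d$, then $x=\sum_ic_i\psi(x_i)$ equals $\sum_ic_i\sigma(\theta^\T x_i)$. Hence $c^\T\bK c=\|x\|^2$ and $c^\T\bPhi c=\|x\|_*^2$. By \eqref{eq:norms}, $\Phi$ attains the factor $\Lambda$. \qed

\subsection{Proof of Remark~\ref{rem:rkhs}}

The reproducing kernel Hilbert space of $\tilde K$ consists of the functions in the space of $K$ minus their interpolating polynomials, and likewise for $\tilde\Phi$. So the spaces of $K$ and $\Phi$ agree modulo polynomials of degree at most $d$ exactly when the spaces of $\tilde K$ and $\tilde\Phi$ are equal. By Aronszajn's inclusion theorem \cite{Aro}, this holds exactly when $c_1\tilde\Phi\preceq\tilde K\preceq c_2\tilde\Phi$ for some $c_1,c_2>0$. Such a random feature kernel $\Phi$ exists if and only if $\kappa_d(K)<\infty$. By Theorem~\ref{thm:global}, this is equivalent to $\Lambda_1(K)<\infty$. \qed

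\end{document}
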